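# Teams with an Arbitrary Permutation Symmetry: Exchangeable Sub-populations Determine the Worst-Case Prices of Information and Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep teams can be controlled with little or no communication because they are invariant under re-indexing within a few sub-populations. This paper determines which other permutation symmetries have the same effect. We consider $n$ agents with finite state and action spaces and conditionally independent transitions. The dynamics and cost are Lipschitz in the Hamming distance and invariant under an arbitrary permutation group $G$. The group splits the agents canonically into exchangeable sub-populations, possibly singletons, of sizes $n_1,\dots,n_K$. For independent initial states, the worst-case loss of fully decentralized control relative to centralized control is of exact order $\frac1n\sum_k\sqrt{n_k}$. For correlated initial states, the worst-case loss under a broadcast of $b$ bits per step is given by an explicit bit-allocation problem, up to constant factors in the loss and in $b$. In particular, order $\sum_k\log(1+n_k)$ bits are necessary and sufficient for zero loss. The constants depend on the local spaces, the horizon and the Lipschitz gain, but not on $n$ or $G$. Hence, in the worst case, partial exchangeability is the only permutation symmetry that makes information cheap. We also find the exact order of the loss of fair strategies, and extend the results to discounted costs under a contraction condition.

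## I. Introduction

Team theory is concerned with agents that share an objective but not their information [1]. Such problems arise in power systems, robotic swarms and communication networks. They are intractable in general [2], and collecting the joint state of a large population is rarely feasible. Progress has therefore relied on structural assumptions, of which symmetry is the most common.

Building on mean-field teams [3], Arabneydi and Aghdam introduced deep teams [4]. Their agents are divided into a few sub-populations, and the model is unchanged when agents of one sub-population are exchanged. The empirical distributions of the sub-populations, called the deep state, form a short public summary of the system. For Lipschitz models, the loss from withholding even this summary is of order $1/\sqrt n$ at most. This loss is called the price of information. The framework is presented in [4] as an application of an invariance principle, and is compared to the spatial invariance of convolutional networks.

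Exchangeable teams are now well understood; see [5], [6] for one population and [7], [8] for several. Many systems, however, have a different symmetry. Agents may sit on a lattice, operate the links of a network, or come in interchangeable pairs. General symmetries have been exploited in linear control [9]–[11] and in multi-agent learning [12], [13]. These works give conditions under which a symmetry helps. To our knowledge, it has not been determined which symmetries guarantee, by themselves, that a nonlinear team needs little communication.

In this paper, we answer this question for every permutation group. The prices are measured against the centralized optimum, in the worst case over all invariant Lipschitz teams with given finite spaces and horizon. Up to constants, they depend only on the sizes of the exchangeable sub-populations contained in the group. One consequence is a converse to the model of [4]. A broadcast whose length does not grow with $n$ achieves any prescribed accuracy if and only if boundedly many such sub-populations contain all but any prescribed fraction of the agents. These are statements about symmetry alone. A particular team may have cheap information for other reasons, such as convexity with weak interactions [14].

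The upper bound without communication is of a familiar type, and the expression $\frac1n\sum_k\sqrt{n_k}$ already appears for multi-class systems in [7]. The difficulty lies in the lower bounds, because a hard cost must be invariant under the whole group. A hard cost can be symmetrized over a small group, but a group may have super-exponential order without making any three agents exchangeable. Counting orbits of joint states, as in [15], does not settle the matter either. Interchangeable pairs have polynomially many orbits, yet their price of information does not vanish. We prove a structure theorem that produces hard invariant costs for all groups. An analogous question, on which symmetries permit quantum speedups, is studied in [16].

Section II states the problems and contributions. Sections III and IV treat teams without communication and with a broadcast. Sections V and VI cover fair strategies and discounted costs. Section VII strengthens the lower bound for small groups, Section VIII gives examples, and Section IX concludes.

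## II. Problem Formulation

We write $\mathbb N_k=\{1,\dots,k\}$. The Hamming distance $d(\cdot,\cdot)$ counts the agents at which two vectors differ. Mutual information $I(\cdot\,;\cdot)$ is measured in nats, and $\|\cdot\|_{TV}$ is half of the $\ell^1$ norm. The symbols $a_0,a_1,\dots$ and $C_0,C_1,\dots$ denote positive absolute constants.

For a set $B$ of agents, $\mathrm{Sym}(B)$ and $\mathrm{Alt}(B)$ are the groups of all permutations and of even permutations of $B$, fixing every other agent. If a group $G$ preserves $B$, then $G^B$ is the group it induces on $B$. Permutations act on vectors by $(\sigma\mathbf z)^{\sigma(i)}=z^i$.

### A. Model

Let $\mathcal N=\mathbb N_n$, $n\ge2$, be the set of agents. At time $t\in\mathbb N_T$, agent $i$ has state $x^i_t\in\mathcal X$ and action $u^i_t\in\mathcal U$. Both sets are finite and have at least two elements. Put $z^i_t=(x^i_t,u^i_t)$ and $q=|\mathcal X||\mathcal U|$. Bold letters denote joint variables.

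Given the past, the next states are independent, and $x^i_{t+1}$ has law $P^i_t(\cdot\mid\mathbf z_t)$. The per-step cost is $c_t(\mathbf z_t)\in[0,1]$, and a strategy $\mathbf g$ has performance
$$J(\mathbf g)=\mathbb E^{\mathbf g}\Big[\sum_{t=1}^Tc_t(\mathbf z_t)\Big].$$
Fix a gain $H\ge0$ and a group $G\le\mathrm{Sym}(\mathcal N)$.

**Assumption 1.** For all $t,\mathbf z,\mathbf z'$,
$$|c_t(\mathbf z)-c_t(\mathbf z')|\le\frac{d(\mathbf z,\mathbf z')}n,\qquad\sum_{i\in\mathcal N}\big\|P^i_t(\cdot\mid\mathbf z)-P^i_t(\cdot\mid\mathbf z')\big\|_{TV}\le H\,d(\mathbf z,\mathbf z').$$

**Assumption 2.** For every $\sigma\in G$, the vectors $\sigma\mathbf x_1$ and $\mathbf x_1$ have the same law, $c_t(\sigma\mathbf z)=c_t(\mathbf z)$, and $P^{\sigma(i)}_t(\cdot\mid\sigma\mathbf z)=P^i_t(\cdot\mid\mathbf z)$.

**Assumption 3.** The initial states are independent across agents.

**Remark 1.** After rescaling the cost, the Lipschitz deep teams of [4] satisfy Assumption 1 with $H$ independent of $n$, provided that their sub-populations have comparable sizes. The assumption excludes a major agent whose influence is of order one.

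### B. Admissible strategies

Let $J^c$ be the optimal cost when all agents observe the entire history.

Under *$b$-bit sharing*, a coordinator observes the entire history and broadcasts a message $W_t\in\{0,1\}^b$ at each time. Agent $i$ chooses $u^i_t$ from $(x^i_{1:t},u^i_{1:t-1},W_{1:t})$. The agents may use different control laws, and all parties may share a random seed independent of the system. Let $J^b$ be the infimum of $J$ over these strategies. The case $b=0$ is fully decentralized.

**Problem 1.** Find the *price of information*
$$PoI(G):=\sup\,(J^0-J^c),$$
where the supremum is over all teams satisfying Assumptions 1–3.

**Problem 2.** For $b\in\mathbb N$, find the *price of a $b$-bit broadcast*
$$PoB(G,b):=\sup\,(J^b-J^c),$$
where the supremum is over all teams satisfying Assumptions 1 and 2.

In both problems, $\mathcal X,\mathcal U,T,H$ are fixed. As with deep-state sharing in [4], Problem 2 allows correlated initial states. The benchmark here is $J^c$, whereas that of [4] is the best fair strategy under deep-state sharing.

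**Definition 1 (Sub-populations of a group).** A *nontrivial sub-population* of $G$ is a maximal set $B$ with $|B|\ge3$ and $\mathrm{Alt}(B)\le G$. Each agent outside these sets forms a *trivial sub-population*.

Two alternating groups on intersecting sets of size at least three generate the alternating group of the union. Hence the sub-populations partition $\mathcal N$, and $G$ permutes them. Let $n_1,\dots,n_K$ be their sizes, and let $K'$ be the number of nontrivial ones. For real $b\ge0$, define
$$\kappa(G):=\frac1n\sum_{k=1}^K\sqrt{n_k},$$
$$\lambda(G,b):=\frac1n\min\Big\{\sum_{k=1}^K\Big\lfloor\frac{n_k}{r_k}\Big\rfloor\ :\ r_k\in\mathbb N,\ \sum_{k=1}^K\log_2r_k\le b\Big\}.$$
Here $r_k$ may be read as the number of quantization levels given to sub-population $k$. Finally, set
$$\Lambda_t:=\sum_{j=0}^{T-t}H^j,\qquad A:=\sum_{t=1}^T\Lambda_t .$$

The contributions are as follows.

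1. Every permutation group has an invariant system of cells that accounts for its trivial sub-populations (Theorem 1).
2. $PoI(G)$ is of order $\kappa(G)$ (Theorem 2).
3. $PoB(G,b)$ is of order $\lambda(G,b)$, up to a constant rescaling of $b$ (Theorem 3 and Corollary 1).
4. Fair strategies lose an additional explicit term (Theorem 4).
5. These bounds extend to a discount factor $\beta$ with $\beta H<1$ (Theorem 5).
6. For small groups and large $n$, a constant loss remains even if every agent observes half of the population (Theorem 6).

## III. Main Results for Problem 1

### A. Structure of the symmetry group

Besides elementary group theory, we use two published results.

**(F1)** (Babai [17]; see also [18, Sec. 1.2].) A primitive permutation group of degree $m$ that does not contain the alternating group has order at most $\exp(O(\sqrt m\ln^2m))$.

**(F2)** ([19, Theorem 5.2A].) For $k\ge9$, every proper subgroup of $\mathrm{Alt}(\mathbb N_k)$ of index less than $k(k-1)/2$ is the stabilizer of a point.

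Our hard teams ask each agent to copy the state of a partner. The next definition describes where this can be asked in an invariant way, with few possible assignments of partners.

**Definition 2 (Cell system).** A *cell system* is a family of disjoint sets $\Delta\subseteq\mathcal N$ with $|\Delta|\ge2$, together with nonempty sets $\mathcal F_\Delta\subseteq\mathrm{Sym}(\Delta)$, such that:

1. for every $\sigma\in G$, the set $\sigma\Delta$ is a cell and $\mathcal F_{\sigma\Delta}=\sigma\mathcal F_\Delta\sigma^{-1}$;
2. every $\pi\in\mathcal F_\Delta$ moves at least half of $\Delta$;
3. $\ln|\mathcal F_\Delta|\le C_1\sqrt{|\Delta|}\ln^2|\Delta|$, where $C_1$ is fixed in Appendix A.

An orbit $O$ of $G$ is of *wreath type* if $G^O$ has a minimal normal subgroup of the form $M_O=\prod_B\mathrm{Alt}(B)$, where the sets $B$ partition $O$ and have a common size $k_O\ge9$. We call these sets the *blocks* of $O$. They are permuted by $G$.

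**Lemma 1.** *An orbit with at least two agents that is not of wreath type is the union of a cell system.*

*Proof.* See Appendix A. ∎

The blocks of a wreath-type orbit need not be sub-populations, because permuting a block may force other orbits to move. The next theorem controls this effect.

**Theorem 1.** *Every group $G\le\mathrm{Sym}(\mathcal N)$ has a cell system, covering $h\ge 0$ agents, such that*
$$K\le5(h+K').\tag{1}$$

*Proof.* **Step 1: the cells.** Cover every orbit to which Lemma 1 applies. Call two of the remaining orbits isomorphic if some bijection between them commutes with $G$.

Split each isomorphism class containing at least two orbits into collections of two or three orbits. Within each collection, fix isomorphisms from one orbit to the others, and take the matched pairs or triples as cells. Let $\mathcal F_\Delta$ consist of the fixed-point-free permutations of $\Delta$.

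What remains uncovered is at most one agent fixed by $G$, and a set $\mathcal E$ of pairwise non-isomorphic orbits of wreath type.

**Step 2: $M_O$ determines $O$.** Let $O\in\mathcal E$. Distinct agents of $O$ have distinct stabilizers in $M_O$, so only the identity of $\mathrm{Sym}(O)$ commutes with $M_O$. Since distinct minimal normal subgroups commute, $M_O$ is the only minimal normal subgroup of $G^O$.

These stabilizers are exactly the subgroups of index $k_O$ in $M_O$. Indeed, on the cosets of such a subgroup, $M_O$ induces a nontrivial product of copies of $\mathrm{Alt}(\mathbb N_{k_O})$ of order at most $k_O!$. This must be a single copy. The subgroup therefore contains all factors but one, and (F2) applies to the remaining factor.

Consequently, an isomorphism $M_O\to M_{O'}$ that commutes with conjugation by $G$ induces an isomorphism of orbits $O\to O'$.

**Step 3: chief factors.** Let $\Omega$ be the set whose elements are the $h$ covered agents and the blocks of the orbits in $\mathcal E$. Let $R$ be the kernel of the action of $G$ on $\Omega$, and let $L$ be the commutator subgroup of $R$. The group $R$ preserves each block and fixes all other agents. Hence
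$$L\le\prod_{O\in\mathcal E}M_O.\tag{2}$$

Choose a chief series $1=G_0<G_1<\dots<G_l=G$ through $L$ and $R$; that is, a maximal chain of normal subgroups of $G$ containing both. For $O\in\mathcal E$, let $j(O)$ be the least $j$ such that $G_j$ acts nontrivially on $O$.

Restriction to $O$ defines a nontrivial homomorphism on $G_{j(O)}/G_{j(O)-1}$ that commutes with conjugation by $G$. Because the chain is maximal, this map is injective and its image is a minimal normal subgroup of $G^O$. By Step 2, the image is $M_O$, and $O\mapsto j(O)$ is injective on $\mathcal E$.

The group $R/L$ is abelian and $M_O$ is not. Thus $\mathcal E$ is the disjoint union of
$$\mathcal E_1=\{O:G_{j(O)}\le L\}\quad\text{and}\quad\mathcal E_2=\{O:G_{j(O)-1}\ge R\}.$$

**Step 4: the orbits in $\mathcal E_1$.** The group $L$ acts trivially on each orbit in $\mathcal E_2$, so (2) gives $L\le\prod_{O\in\mathcal E_1}M_O$. Since $j$ is injective, $\prod_{O\in\mathcal E_1}|M_O|$ divides $|L|$. The inclusion is therefore an equality.

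It follows that each block of an orbit in $\mathcal E_1$ lies in a nontrivial sub-population. No two blocks lie in the same one. Otherwise, $G$ would contain a 3-cycle moving two agents of a block and one agent outside it, which does not permute the blocks. Thus $\mathcal E_1$ has at most $K'$ blocks.

**Step 5: the orbits in $\mathcal E_2$.** Let $D$ be their total number of agents. Then $|\Omega|\le h+K'+D/9$. Since $j$ is injective, $\prod_{O\in\mathcal E_2}|M_O|$ divides $|G/R|$, which divides $|\Omega|!$.

We compare powers of two. The exponent of $2$ in $|\Omega|!$ is at most $|\Omega|$. For $k\ge9$, its exponent in $k!/2$ is at least $\lfloor k/2\rfloor+\lfloor k/4\rfloor-1\ge k/2$. Therefore
$$D/2\le h+K'+D/9,$$
which gives $D\le3(h+K')$.

Every trivial sub-population is covered, lies in an orbit of $\mathcal E_2$, or is the uncovered fixed agent. Hence $K\le K'+h+D+1\le4(h+K')+1$. If $h+K'$ were zero, we would have $n=K\le1$. So $h+K'\ge1$, and (1) follows. ∎

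### B. One-stage teams

All lower bounds use teams with $c_t=0$ for $t>1$, one constant transition law for all agents, and states and actions in $\{-1,1\}$. Larger spaces are handled by composing the cost with fixed maps onto $\{-1,1\}$ and using only two initial states.

Given disjoint sets $\Delta$ and costs $\varphi_\Delta(\mathbf z^\Delta)$ that are 1-Lipschitz for $d$, let $c_1=\frac1n\sum_\Delta\varphi_\Delta$, shifted by a constant into $[0,1]$. The primitive random variables of different sets are independent. Agents outside these sets have independent uniform states.

By conditioning on the seed, it suffices to consider deterministic strategies, for which $u^i=\gamma^i(x^i,W)$. Let $I_\Delta$ be the mutual information between $W$ and the primitive variables of $\Delta$, and put
$$\mathrm{Reg}_\Delta:=\mathbb E\Big[\varphi_\Delta(\mathbf x,\mathbf u)-\min_{\mathbf u'}\varphi_\Delta(\mathbf x,\mathbf u')\Big]\ge0 .$$
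Disjointness and independence give
$$n\big(J(\mathbf g)-J^c\big)=\sum_\Delta\mathrm{Reg}_\Delta,\qquad\sum_\Delta I_\Delta\le b\ln2\le b.\tag{3}$$

On a set $\Delta$ of size $m\ge2$, we use three costs:
$$\varphi^{\rm maj}=-\frac1{4(m-1)}\sum_{i\ne j}u^ix^j,\qquad\varphi^{\rm copy}=-\frac14\max_{\pi\in\mathcal F_\Delta}\sum_{i:\,\pi(i)\ne i}u^ix^{\pi(i)},$$
$$\varphi^{\rm track}=\frac16\Big|\sum_iu^i-m\bar x^2\Big|,\qquad\text{where }\bar x=\frac1m\sum_ix^i .$$
For the first two, the states are independent and uniform. For the third, $\theta$ is uniform on $[0,1]$, the states are conditionally independent with mean $\theta$, and $\theta$ counts as a primitive variable.

**Lemma 2.** *The three costs are 1-Lipschitz. With $I=I_\Delta$, the following hold.*

1. *For $\varphi^{\rm maj}$, $\ \mathrm{Reg}_\Delta\ge\sqrt m\,\big(\frac17-\sqrt{I/2}\big)$.*
2. *For $\varphi^{\rm copy}$ on a cell with $\ln|\mathcal F_\Delta|\le m/128$, $\ \mathrm{Reg}_\Delta\ge m/32-4I$.*
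3. *For $\varphi^{\rm track}$ with $m\ge2880^2e^{10I}$, $\ \mathrm{Reg}_\Delta\ge me^{-4I}/3456$.*

*Proof.* See Appendix B. ∎

**Lemma 3.** *For any cell system covering $h$ agents, there is a team satisfying Assumptions 1–3 such that $n(J^b-J^c)\ge a_1h-4b$ for all integers $b\ge0$.*

*Proof.* By Definition 2, there is an absolute constant $m_0\ge3$ such that $\ln|\mathcal F_\Delta|\le|\Delta|/128$ whenever $|\Delta|\ge m_0$. Use $\varphi^{\rm copy}$ on these cells and $\varphi^{\rm maj}$ on the others. The team is invariant by property 1 of Definition 2.

On the smaller cells, Lemma 2 and $\mathrm{Reg}_\Delta\ge0$ give
$$\mathrm{Reg}_\Delta\ge\tfrac17-\sqrt{I_\Delta/2}\ge\tfrac1{14}-2I_\Delta .$$
Thus every cell satisfies $\mathrm{Reg}_\Delta\ge|\Delta|/(14m_0)-4I_\Delta$. Sum over the cells and use (3). ∎

### C. Bounds on the dynamics and value functions

Let $\mathcal P$ be the partition obtained from the sub-populations by splitting those of size at most $q+1$ into singletons. Put $\Gamma=\prod_{B\in\mathcal P}\mathrm{Sym}(B)$. For a joint state or joint state-action vector $\mathbf y$, let $N_B(v;\mathbf y)$ count the agents $i\in B$ with $y^i=v$. Define
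$$\rho(\mathbf y,\mathbf y'):=\frac12\sum_{B\in\mathcal P}\sum_v\big|N_B(v;\mathbf y)-N_B(v;\mathbf y')\big|=\min_{\sigma\in\Gamma}d(\sigma\mathbf y,\mathbf y').$$
The centralized dynamic program is $V_{T+1}=0$ and
$$Q_t(\mathbf z)=c_t(\mathbf z)+\mathbb E[V_{t+1}(\mathbf x_{t+1})\mid\mathbf z_t=\mathbf z],\qquad V_t(\mathbf x)=\min_{\mathbf u}Q_t(\mathbf x,\mathbf u).$$

**Lemma 4.** *Let Assumptions 1 and 2 hold, and write $\rho=\rho(\mathbf z,\mathbf z')$. Then*
$$|c_t(\mathbf z)-c_t(\mathbf z')|\le\frac\rho n,\qquad|Q_t(\mathbf z)-Q_t(\mathbf z')|\le\frac{\Lambda_t\rho}n,$$
$$\frac12\sum_{B\in\mathcal P}\sum_{y\in\mathcal X}\Big|\sum_{i\in B}\big(P^i_t(y\mid\mathbf z)-P^i_t(y\mid\mathbf z')\big)\Big|\le H\rho.\tag{4}$$

*Proof.* See Appendix C. ∎

### D. The price of information

**Theorem 2.** *For every $n\ge2$ and every $G\le\mathrm{Sym}(\mathcal N)$,*
$$a_0\,\kappa(G)\le PoI(G)\le2qA\,\kappa(G).$$

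*Proof.* **Lower bound.** Put $\varphi^{\rm maj}$ on every nontrivial sub-population. This team is invariant, and Lemma 2 with $I=0$ gives
$$n\,PoI(G)\ge\frac17\sum_{k:\,n_k\ge3}\sqrt{n_k}\ge\frac{K'}7 .$$
Lemma 3 gives $n\,PoI(G)\ge a_1h$. By (1),
$$n\kappa(G)\le\sum_{k:\,n_k\ge3}\sqrt{n_k}+5K'+5h\le(42+5/a_1)\,n\,PoI(G).$$

**Upper bound.** Let $\tilde{\mathbf z}_{1:T}$ be the trajectory of an independent copy of the team under an optimal centralized strategy. Each agent of $B\in\mathcal P$ draws its action privately from
$$\gamma^B_t(u\mid x)=\frac{N_B((x,u);\tilde{\mathbf z}_t)}{N_B(x;\tilde{\mathbf x}_t)},$$
evaluated at its own state. It uses the uniform law if the denominator vanishes. Put $e_t=\mathbb E\rho(\mathbf z_t,\tilde{\mathbf z}_t)$ and $e_0=0$.

Suppose that $\mathbf y$ has independent coordinates in a set of at most $q$ values. The variance of each count is at most its mean, so the Cauchy–Schwarz inequality gives
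$$\frac12\sum_v\mathbb E\big|N_B(v;\mathbf y)-\mathbb EN_B(v;\mathbf y)\big|\le\frac12\sqrt{q|B|}.\tag{5}$$
Let $s$ be the sum of the right-hand side over $B\in\mathcal P$. Then $s\le\frac12\sqrt{q(q+1)}\,n\kappa(G)$.

Given both trajectories up to time $t-1$, each of $\mathbf x_t$ and $\tilde{\mathbf x}_t$ has independent coordinates, and their mean counts are compared by (4). At $t=1$, they have the same product law. Applying (5) twice,
$$\mathbb E\rho(\mathbf x_t,\tilde{\mathbf x}_t)\le He_{t-1}+2s .$$

Given $\mathbf x_t$ and $\tilde{\mathbf z}_t$, the mean count of $(x,u)$ in $B$ is $N_B(x;\mathbf x_t)\gamma^B_t(u\mid x)$. The corresponding count in the copy is $N_B(x;\tilde{\mathbf x}_t)\gamma^B_t(u\mid x)$. Half of the $\ell^1$ distance between these two arrays is $\rho(\mathbf x_t,\tilde{\mathbf x}_t)$. One more application of (5), with $q\ge4$, yields
$$e_t\le He_{t-1}+3s\le He_{t-1}+2qn\kappa(G).\tag{6}$$

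By Lemma 4, the cost averaged over $\tilde{\mathbf z}_{1:T}$ is at most $J^c+\sum_te_t/n\le J^c+2qA\kappa(G)$. Some realization of $\tilde{\mathbf z}_{1:T}$ does at least as well. Fixing it gives a fully decentralized strategy. ∎

## IV. Main Results for Problem 2

**Theorem 3.** *For every $n\ge2$, every $G\le\mathrm{Sym}(\mathcal N)$ and every integer $b\ge1$,*
$$a_2\,\lambda(G,C_0b)\le PoB(G,b)\le qA\,\lambda(G,b/q^2).$$

*Proof.* **Upper bound.** Choose $(r_k)$ attaining $\lambda(G,b/q^2)$. At time $t$, the coordinator computes a minimizer $\mathbf u^*$ of $Q_t(\mathbf x_t,\cdot)$ and treats each sub-population as follows.

- If $r_k=1$, it sends nothing, and the agents take a fixed action.
- If $r_k\ge2$ and $n_k\le q+1$, it sends all their actions. This requires at most $|\mathcal U|^{q+1}\le r_k^{q^2}$ messages.
- If $r_k\ge2$ and $n_k\ge q+2$, it sends rounded thresholds, as described next.

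Number the agents of the sub-population $1,\dots,n_k$ and the actions $1,\dots,|\mathcal U|$. By Lemma 4, permuting the actions of agents that have the same state preserves optimality. We may therefore assume that agent $i$ in state $x$ takes action $1+|\{j:\tau_{x,j}<i\}|$, for suitable integer thresholds $\tau_{x,j}\in[0,n_k]$ with $j<|\mathcal U|$.

Round each threshold down to the grid $\{\lfloor ln_k/r_k\rfloor:0\le l\le r_k\}$. There are at most $(r_k+1)^q\le r_k^{q^2}$ possible results. Each threshold moves by at most $\lfloor n_k/r_k\rfloor$, and so changes at most that many actions.

Altogether there are at most $\prod_kr_k^{q^2}\le2^b$ messages, and at most $q\sum_k\lfloor n_k/r_k\rfloor$ agents deviate from a minimizer. The bound follows from Lemma 4 and the identity
$$J(\mathbf g)-J^c=\sum_{t=1}^T\mathbb E^{\mathbf g}\big[Q_t(\mathbf z_t)-V_t(\mathbf x_t)\big].\tag{7}$$

**Lower bound.** Let $m_1=10^7$, which exceeds $2880^2e^{10/128}$. On each nontrivial sub-population, use $\varphi^{\rm maj}$ if $n_k<m_1$ and $\varphi^{\rm track}$ otherwise. This team is invariant. Fix a deterministic strategy, and set
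$$r_k=\begin{cases}1,&I_k\le1/128,\\ \lceil m_1e^{10I_k}\rceil,&I_k>1/128.\end{cases}$$
Then $\log_2r_k\le C_2I_k$. By (3), $\sum_k\log_2r_k\le C_2b$, and at most $128b$ of the $r_k$ exceed one.

We claim that $\mathrm{Reg}_k\ge a_3\lfloor n_k/r_k\rfloor$ with $a_3=1/(13m_1)$. This is immediate if $n_k<r_k$. Otherwise, Lemma 2 covers the three remaining cases.

- If $r_k=1$ and $n_k<m_1$, the regret is at least $\frac17-\frac1{16}>\frac1{13}$.
- If $r_k=1$ and $n_k\ge m_1$, it is at least $n_ke^{-1/32}/3456$.
- If $n_k\ge r_k>1$, it is at least $n_ke^{-4I_k}/3456\ge n_k/(3456r_k)$.

Let $\lambda'(b)$ be defined like $n\lambda(G,b)$, using only the nontrivial sub-populations. The claim and Lemma 3 give
$$n\,PoB(G,b)\ge\max\big\{a_3\lambda'(C_2b),\ \ a_3(K'-128b),\ \ a_1h-4b\big\}.\tag{8}$$

It remains to account for the trivial sub-populations. Put $a_4=\min\{1/2560,\ a_1/80\}$.

Suppose first that $b\le a_4K$. By (1), either $K'\ge K/10$ or $h\ge K/10$. Hence (8) gives $n\,PoB(G,b)\ge\min\{a_1,a_3\}K/20$. Taking $r_k=1$ on the trivial sub-populations shows that $n\lambda(G,C_2b)\le\lambda'(C_2b)+K$. Both terms are bounded by a constant multiple of $n\,PoB(G,b)$.

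Suppose next that $b>a_4K$. Taking $r_k=2$ on the trivial sub-populations removes their contribution and uses at most $b/a_4$ further bits. Thus $n\lambda(G,(C_2+1/a_4)b)\le\lambda'(C_2b)$.

Since $\lambda$ is nonincreasing in $b$, the result holds with $C_0=C_2+1/a_4$. ∎

**Corollary 1.** *Fix $\mathcal X,\mathcal U,T,H$, and let $G_n\le\mathrm{Sym}(\mathbb N_n)$ be any sequence of groups.*

1. *$PoI(G_n)\to0$ if and only if, for every $m$, the fraction of agents in sub-populations of size at most $m$ tends to zero.*
2. *$\lim_{b\to\infty}\limsup_nPoB(G_n,b)=0$ if and only if, for every $\varepsilon>0$, there is $j$ such that the $j$ largest sub-populations contain at least $(1-\varepsilon)n$ agents for all large $n$.*
3. *The least $b$ with $PoB(G_n,b)=0$ is of order $\sum_k\log_2(1+n_k)$.*

*Proof.* Part 1 holds because $\kappa$ is the average, over agents, of the inverse square root of the size of their sub-population.

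For part 2, let $p(j)$ be the fraction of agents outside the $j$ largest sub-populations. A budget $b$ allows at most $b$ of the $r_k$ to exceed one, so $\lambda(G_n,b)\ge p(\lfloor b\rfloor)$. Conversely, $\lambda(G_n,j\log_2r)\le p(j)+1/r$ for all $r\in\mathbb N$.

For part 3, $\lambda(G_n,b)=0$ exactly when $b\ge\sum_k\log_2(1+n_k)$. ∎

**Remark 2.** The quantity in part 3 is the order of the length of the deep state associated with the sub-populations. No further permutation symmetry can shorten a lossless broadcast by more than a constant factor.

## V. Fair Strategies

Fairness in [4] requires that agents not be distinguished by their indices. For a general group, we call a fully decentralized strategy *fair* if the agents randomize privately and independently, and agents in the same orbit use the same control law. Let $PoI^f(G)$ be defined as in Problem 1, with $J^0$ replaced by the infimum over fair strategies.

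Let $\nu(G)$ be the fraction of agents whose sub-population is a proper subset of their orbit.

**Theorem 4.** *For every $n\ge2$ and every $G\le\mathrm{Sym}(\mathcal N)$,*
$$a_5\big(\kappa(G)+\nu(G)\big)\le PoI^f(G)\le A\big(2q\kappa(G)+\nu(G)\big).$$

*Proof.* **Upper bound.** Modify the strategy of Theorem 2. The singletons of $\mathcal P$ and the agents counted by $\nu(G)$ all take one fixed action. Every other member of $\mathcal P$ is a whole orbit, so the strategy is fair.

A singleton contributes at most $1\le\frac12\sqrt q$ to $\rho$, which is within its allowance in (5). The other modified agents contribute at most $n\nu(G)$. Hence (6) holds with the additional term $n\nu(G)$, and the rest of the argument is unchanged.

**Lower bound.** Let all initial states equal $1$. Consider an orbit $O$ consisting of $\ell\ge2$ sub-populations, of common size $m\ge3$. Let its cost be the Hamming distance from $\mathbf u^O$ to the set of sign vectors that are constant on each sub-population and positive on exactly $\lfloor\ell/2\rfloor$ of them. This cost is invariant and 1-Lipschitz, and its minimum is zero.

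Under a fair strategy, the actions in $O$ are i.i.d. with some mean $\mu$. Let $\bar u_j$ be their average in sub-population $j$. For any admissible signs $(s_j)$, the distance equals
$$\frac m2\sum_j|\bar u_j-s_j|\ge\frac m2\Big(2\lfloor\ell/2\rfloor-\sum_j|\bar u_j-\mu|\Big).$$
The expectation of the right-hand side is at least $\frac{m\ell}2\big(\frac23-\frac1{\sqrt3}\big)\ge|O|/25$.

At most $n\kappa(G)$ agents form trivial sub-populations. Summing over these orbits therefore gives $PoI^f(G)\ge(\nu(G)-\kappa(G))/25$. Combine this with $PoI^f(G)\ge PoI(G)\ge a_0\kappa(G)$. ∎

## VI. Infinite Horizon Discounted Cost

Let $\beta\in(0,1)$ and $J(\mathbf g)=\mathbb E^{\mathbf g}[\sum_{t\ge1}\beta^{t-1}c_t(\mathbf z_t)]$. The dynamics and cost may still depend on time.

**Theorem 5.** *If $\beta H<1$, then Theorems 2–4 hold for the discounted cost with*
$$A=\frac1{(1-\beta)(1-\beta H)}.$$

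*Proof.* The lower bounds use only the first stage.

For the upper bounds, the discounted functions $Q_t$ and $V_t$ are uniform limits of their finite-horizon versions, and minimizers of $Q_t$ form an optimal centralized strategy. The induction in Appendix C becomes $\Lambda_t=1+\beta H\Lambda_{t+1}$. Hence Lemma 4 holds with $\Lambda_t=1/(1-\beta H)$.

Inequality (6) is unchanged, and (7) holds with weights $\beta^{t-1}$. Finally, both $\sum_t\beta^{t-1}\Lambda_t$ and $\sum_t\beta^{t-1}\sum_{j=0}^{t-1}H^j$ equal the stated $A$. ∎

## VII. Small Groups: A Special Case

For spatially invariant linear systems, optimal controllers are approximately local [10]. One may therefore hope that observing neighbours restores the value of lattice symmetry. The next result shows that this fails in the worst case.

**Theorem 6.** *Let $n$ exceed an absolute constant, and let $|G|\le2^{n/10}$. There is a one-stage team satisfying Assumptions 1–3 with the following property. If each agent observes at most $n/2$ states, chosen in advance, together with a broadcast of at most $n/10$ bits, then $J(\mathbf g)\ge J^c+1/200$.*

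*Proof.* Let the states be independent and uniform on $\{-1,1\}$. For a uniformly random map $f:\{-1,1\}^n\to\{-1,1\}^n$, put
$$c_1(\mathbf z)=\frac1n\min_{\sigma\in G,\ \mathbf y}d\big(\mathbf z,\sigma(\mathbf y,f(\mathbf y))\big).$$
This cost is invariant and satisfies Assumption 1, and $J^c=0$.

The agents' part of a deterministic strategy is a list of maps $g_w:\mathbf x\mapsto\mathbf u$, one for each message $w$. The binary logarithm of the number of such lists is at most $2^{0.1n}(n^2+n2^{n/2})$.

Fix a list. Say that $\mathbf y$ is *hit* if $(\mathbf x,g_w(\mathbf x))$ is within distance $n/100$ of $\sigma(\mathbf y,f(\mathbf y))$ for some $\mathbf x,w,\sigma$. A binary Hamming ball of radius $n/100$ has at most $2^{0.1n}$ points. Counting the choices of $\sigma$, $\mathbf x$, $w$ and then $f(\mathbf y)$ shows that $\mathbf y$ is hit with probability at most $2^{-0.6n}$. These events are independent across $\mathbf y$.

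Suppose that some choice of messages gives $c_1\le1/100$ for at least half of all $\mathbf x$. Each $\mathbf y$ serves at most $2^{0.2n}$ states $\mathbf x$, so at least $\ell=\lceil2^{0.8n-1}\rceil$ points are hit. For large $n$, this has probability at most
$$\binom{2^n}{\ell}2^{-0.6n\ell}\le\Big(\frac{e\,2^{0.4n}}{\ell}\Big)^\ell\le2^{-\ell}.$$

For large $n$, there are fewer than $2^\ell$ lists. Hence, for some $f$, every deterministic strategy incurs a cost above $1/100$ with probability at least $1/2$. Conditioning on the seed covers randomized strategies. ∎

## VIII. Examples

**Example 1.** Table I lists the orders given by Theorems 2–4. The groups in the last three rows contain no 3-cycle, so all their sub-populations are trivial.

**Table I**

| Symmetry | $PoI$ | $PoI^f$ | Bits for zero loss |
|---|---|---|---|
| Re-indexing within $K$ sets of size $m=n/K\ge3$ | $1/\sqrt m$ | $1/\sqrt m$ | $K\log m$ |
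| The same, with the $K\ge2$ sets also interchangeable | $1/\sqrt m$ | $1$ | $K\log m$ |
| Translations of a ring or torus, $n\ge4$ | $1$ | $1$ | $n$ |
| Agents on the links of a complete graph with at least four nodes, under relabelling of nodes | $1$ | $1$ | $n$ |
| $n/2$ ordered pairs, permuted as pairs | $1$ | $1$ | $n$ |

The first row is a deep team. The second shows that additional symmetry can make fairness expensive without making information cheaper.

For large $n$, Theorem 6 applies to the third and fourth rows. By (F1), it also applies to every primitive group that does not contain $\mathrm{Alt}(\mathcal N)$.

In the last row, the centralized dynamic program has only polynomially many states, namely the empirical distributions of the pairs. A symmetry can therefore remove the curse of dimensionality and still leave information expensive.

## IX. Conclusions

We determined the worst-case orders of the price of information, the price of a limited broadcast, and the loss of fair strategies, for finite Lipschitz teams with any permutation symmetry. The first two depend only on the exchangeable sub-populations of the group. In this sense, partial exchangeability is necessary as well as sufficient for the communication savings of deep teams.

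The bounds are sharp in their dependence on $n$ and $G$. We do not claim sharpness in the horizon, the gain or the sizes of the local spaces. It remains open to classify symmetries that also relabel local states and actions, and to determine for all groups when local observations suffice.

## Appendix A: Proof of Lemma 1

We use the following standard facts [19].

- A minimal normal subgroup is a direct product of isomorphic simple groups. If these are nonabelian, every normal subgroup of the product is a product of some of the factors.
- The orbits of a normal subgroup of a transitive group have equal size and are permuted transitively.
- A non-identity permutation that commutes with a transitive group has no fixed point.
- If every orbit of a group has at least two points, some element moves at least half of the points. Indeed, the average number of fixed points equals the number of orbits.

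**Claim.** *Let $S_1\times\dots\times S_p$ be a transitive group of degree $m$, where the $S_j$ are isomorphic nonabelian simple groups. If this group is not the alternating group on the $m$ points, then $\ln|S_1|=O(\sqrt m\ln^2m)$.*

Let $\mu$ be the least index of a proper subgroup of $S_1$. In any action, a nontrivial orbit of any $S_j$ has at least $\mu$ points. In particular, $\mu\le m$. The group $S_1$ acts faithfully and primitively on $\mu$ points, so (F1) proves the claim unless $S_1\cong\mathrm{Alt}(\mathbb N_\mu)$.

In that case $\ln|S_1|\le\mu\ln\mu$. We may assume $\mu\ge9$, and it suffices to show that $m\ge\mu^2/4$.

- If $p=1$, the action is not the natural one. By (F2), $m\ge\mu(\mu-1)/2$.
- If $p\ge2$ and $S_1$ is transitive, then $S_2$ acts freely. Hence $m\ge\mu!/2$.
- If $p\ge2$ and $S_1$ is intransitive, each of its orbits has at least $\mu$ points. Some $S_j$ permutes these orbits nontrivially, so there are at least $\mu$ of them. Hence $m\ge\mu^2$.

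This proves the claim.

Now let $O$ be as in Lemma 1, and let $M$ be a minimal normal subgroup of $G^O$. Its orbits have a common size $m\ge2$. In the first three cases below, the cells $\Delta$ are these orbits.

**Case 1: $m\le8$.** Let $\mathcal F_\Delta$ consist of all fixed-point-free permutations of $\Delta$.

**Case 2: $m\ge9$ and $M$ is abelian.** Then $M^\Delta$ is transitive and abelian, so it acts freely. Take $\mathcal F_\Delta=M^\Delta\setminus\{1\}$, which has $m-1$ elements.

**Case 3: $m\ge9$, $M$ is nonabelian and $M^\Delta\ne\mathrm{Alt}(\Delta)$.** Write $M^\Delta=S_1\times\dots\times S_p$. Let $\mathcal F_\Delta$ consist of the elements of $S_1\cup\dots\cup S_p$ that move at least half of $\Delta$. This set is nonempty because the orbits of $S_1$ have a common size of at least two. Since $p\le\log_2m!\le m^2$, the claim gives
$$\ln|\mathcal F_\Delta|\le2\ln m+\ln|S_1|=O(\sqrt m\ln^2m).$$

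**Case 4: $m\ge9$ and $M$ induces the alternating group on each of its orbits.** Write $M=S_1\times\dots\times S_p$. The kernel on each orbit contains all factors but one, so each orbit is moved by exactly one factor.

Let $\Delta_j$ be the set of agents moved by $S_j$. These sets partition $O$ and are permuted transitively by $G$. We take them as cells. Each is a union of the same number $r$ of orbits of $M$, and $r\ge2$ because $O$ is not of wreath type.

By (F2), the actions of $S_j$ on these $r$ orbits are isomorphic. We may therefore identify $\Delta_j$ with $\mathbb N_m\times\mathbb N_r$, with $S_j$ acting as the alternating group on the first coordinate. A permutation of $\Delta_j$ that commutes with $S_j$ preserves stabilizers, and hence the first coordinate. It also permutes the orbits of $S_j$. Thus the centralizer of $S_j$ in $\mathrm{Sym}(\Delta_j)$ is $\mathrm{Sym}(\mathbb N_r)$, acting on the second coordinate.

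If $m\le r$, let $\mathcal F_{\Delta_j}$ consist of the elements of $S_j$ that move at least half of $\Delta_j$. If $m>r$, use the elements of the centralizer with that property. In both cases the set is nonempty, and
$$\ln|\mathcal F_{\Delta_j}|\le\ln\big(\min\{m,r\}!\big)\le\sqrt{|\Delta_j|}\,\ln|\Delta_j| .$$

In all four cases, the cells and the sets $\mathcal F_\Delta$ are determined by the normal subgroup $M$ without further choices. This gives property 1 of Definition 2. Property 2 holds by construction, and property 3 holds for a sufficiently large absolute constant $C_1$. ∎

## Appendix B: Proof of Lemma 2

Changing one $z^i$ alters at most $2(m-1)$ terms of $\varphi^{\rm maj}$, and at most two terms of each sum in $\varphi^{\rm copy}$. Each term changes by at most $2$. It also changes $\sum_iu^i$ by at most $2$ and $m\bar x^2$ by at most $4$. Hence all three costs are 1-Lipschitz.

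We use an inequality from [20], [21]. Let $\mathbf x$ have $m$ independent coordinates, and let $Y$ take finitely many values. Suppose that each $f(\cdot,y)$ has mean zero and changes by at most $\delta$ when one coordinate changes. Then
$$\mathbb Ef(\mathbf x,Y)\le\delta\sqrt{m\,I(\mathbf x;Y)/2}.\tag{9}$$
Indeed, the bounded-differences bound $\mathbb Ee^{sf(\mathbf x,y)}\le e^{s^2m\delta^2/8}$ and the Donsker–Varadhan inequality give $s\,\mathbb Ef(\mathbf x,Y)\le I(\mathbf x;Y)+s^2m\delta^2/8$. Optimize over $s>0$.

**Part 1.** A sum of $m-1$ independent uniform signs has second moment $m-1$ and fourth moment at most $3(m-1)^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt{(m-1)/3}$. Choosing $u^i$ as the sign of $\sum_{j\ne i}x^j$ gives
$$\mathbb E\min_{\mathbf u}\varphi^{\rm maj}\le-\frac{m}{4\sqrt{3(m-1)}}\le-\frac{\sqrt m}7 .$$
For a fixed message, each product $u^ix^j$ with $i\ne j$ has mean zero. By (9), $\mathbb E\varphi^{\rm maj}\ge-\sqrt{mI/2}$.

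**Part 2.** Choosing $u^i=x^{\pi(i)}$ for one $\pi\in\mathcal F_\Delta$ gives $\min_{\mathbf u}\varphi^{\rm copy}\le-m/8$. For the given strategy, apply (9) with $Y=(W,\pi^*)$, where $\pi^*$ attains the maximum in $\varphi^{\rm copy}$. Since $I(\mathbf x;Y)\le I+m/128$,
$$\mathrm{Reg}_\Delta\ge\frac m8-\frac m{16}-\sqrt{\frac{mI}2}\ge\frac m{32}-4I .$$

**Part 3.** Write $u^i=\alpha_i(W)+\eta_i(W)x^i$, where $|\eta_i|\le1$. Let $\bar\alpha$ and $\bar\eta$ be the averages of these coefficients. Then
$$\sum_iu^i-m\bar x^2=m(\bar\alpha+\bar\eta\theta-\theta^2)+\sum_i\eta_i(x^i-\theta)+m(\theta^2-\bar x^2).\tag{10}$$

The last term has mean absolute value at most $2m\,\mathbb E|\bar x-\theta|\le2\sqrt m$.

For the middle term, apply (9) conditionally on $\theta$, with $\delta=2$ and with $Y$ consisting of $W$ and the sign of that term. We have $I(\mathbf x;Y\mid\theta)\le I+\ln2$. By Jensen's inequality, its mean absolute value is at most $\sqrt{2m(I+1)}$.

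For the first term, put $\epsilon=e^{-4I}/144$ and $E=\{|\bar\alpha+\bar\eta\theta-\theta^2|\le\epsilon\}$. A monic quadratic lies in $[-\epsilon,\epsilon]$ on a set of length at most $2\sqrt{2\epsilon}\le3\sqrt\epsilon$. If $\theta$ and $W$ were independent, $E$ would thus have probability at most $e^{-2I}/4$. The data-processing inequality gives
$$I\ge I(\theta;W)\ge\mathbb P(E)\ln(4e^{2I})-\ln2 ,$$
so $\mathbb P(E)\le1/2$. The first term of (10) therefore has mean absolute value at least $me^{-4I}/288$.

Finally, $\min_{\mathbf u}\varphi^{\rm track}\le1/6$. Combining these estimates,
$$6\,\mathrm{Reg}_\Delta\ge\frac{me^{-4I}}{288}-2\sqrt m-\sqrt{2m(I+1)}-1\ge\frac{me^{-4I}}{288}-5\sqrt m\,e^I .$$
If $m\ge2880^2e^{10I}$, the right-hand side is at least $me^{-4I}/576$. ∎

## Appendix C: Proof of Lemma 4

We first show that the cost and transition laws are $\Gamma$-invariant. Let $B\in\mathcal P$ with $|B|\ge q+2$, and let $\sigma\in\mathrm{Sym}(B)$. If $\sigma$ is even, it belongs to $G$.

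If $\sigma$ is odd, fix $\mathbf z$ and $i\in\mathcal N$. Two agents of $B\setminus\{i\}$ have the same state-action pair; let $\tau$ exchange them. Then $\sigma\tau\in G$, $\sigma\tau\mathbf z=\sigma\mathbf z$ and $\sigma\tau(i)=\sigma(i)$. Assumption 2 gives $c_t(\sigma\mathbf z)=c_t(\mathbf z)$ and $P_t^{\sigma(i)}(\cdot\mid\sigma\mathbf z)=P_t^i(\cdot\mid\mathbf z)$. These permutations $\sigma$ generate $\Gamma$.

It follows that each sum $\sum_{i\in B}P^i_t(y\mid\cdot)$, $B\in\mathcal P$, is $\Gamma$-invariant. By backward induction, so are $Q_t$ and $V_t$.

Next, set $\Lambda_{T+1}=0$ and suppose that $V_{t+1}$ is $(\Lambda_{t+1}/n)$-Lipschitz for $d$. Couple the transitions from $\mathbf z$ and $\mathbf z'$ maximally in each coordinate, independently across coordinates. The expected distance between the next states is at most $H\,d(\mathbf z,\mathbf z')$. Thus $Q_t$, and therefore $V_t$, is Lipschitz with constant $(1+H\Lambda_{t+1})/n=\Lambda_t/n$.

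Together with Assumption 1, this proves the three inequalities with $d$ in place of $\rho$. Their left-hand sides are unchanged when $\mathbf z$ is replaced by $\sigma\mathbf z$ with $\sigma\in\Gamma$. Minimizing over $\sigma$ completes the proof. ∎
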